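# When Lewis Weights Damage a Graph: Sharp Thresholds at Degrees Five and Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the spectrum of a graph can deteriorate when its edges are reweighted by their exact $\ell_\infty$-Lewis weights. Suliman and Weinstein proposed this reweighting as a preprocessing step for networks, and reported that it speeds up mixing in simulations. We compare it with uniform weights of the same total, and determine the worst case, up to constant factors, for every bound on the maximum degree.

Among connected simple graphs with at most $n$ vertices, the spectral gap can drop by a factor of $\Theta(1)$ under a degree bound of at most 4, by $\Theta(\log n)$ under a bound of 5, 6 or 7, and by $\Theta(n)$ from 8 on. The corresponding factors for the Kirchhoff index are $\Theta(1)$, $\Theta(\log n)$ and $\Theta(\sqrt n)$. Up to degree 7, every cut keeps a constant fraction of its weight, so expanders remain expanders. At degree 8, we construct expanders with a bisection of total Lewis weight $O(1)$.

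Finally, we show that on vertex-transitive graphs of any degree, no Laplacian eigenvalue drops by more than a factor of 8.

## 1 Introduction

The $\ell_\infty$-Lewis weights of a matrix are the weights that its rows receive in the John ellipsoid or, up to scaling, in a D-optimal design. Let $G=(V,E)$ be a connected simple graph with $n$ vertices and $m$ edges. The Lewis weights of its incidence matrix form the vector $w\in\mathbb R^E_{\ge0}$ of total weight $n-1$ that maximizes the weighted number of spanning trees. By the Kiefer–Wolfowitz theorem [KW60], $w$ is characterized by its effective resistances:

$$R_e(w)\le 1\ \text{ for every edge } e,\qquad R_e(w)=1\ \text{ whenever } w_e>0. \tag{1.1}$$

Suliman and Weinstein [SW23] proposed these weights as a cheap way to improve the spectrum of a network. Their motivation was the problem of Ghosh, Boyd and Saberi [GBS08], which asks for edge weights minimizing the Kirchhoff index $\mathcal K$, the sum of all pairwise effective resistances.

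In their §6.2 they compare $w$ with the uniform weighting $g_{\rm uni}\equiv (n-1)/m$. They report that Lewis weights improve the mixing time in simulations, and leave open when this happens. They also observe that their sufficient condition $L_{\rm uni}\preceq L_w$ on the two Laplacians fails unless the weightings coincide. One may still hope that it holds up to a small factor, so that reweighting is at least safe.

> *How much worse can Lewis reweighting be than leaving the graph alone?*

**Measuring the loss.** Write $\partial S$ for the set of edges leaving $S$. The *cut loss*, *gap loss* and *Kirchhoff loss* of $G$ are

$$\max_{\emptyset\ne S\subsetneq V}\frac{g_{\rm uni}(\partial S)}{w(\partial S)},\qquad \frac{\lambda_2(L_{\rm uni})}{\lambda_2(L_w)},\qquad \frac{\mathcal K(w)}{\mathcal K(g_{\rm uni})}.$$

If $L_{\rm uni}\preceq\kappa L_w$, all three are at most $\kappa$. They equal 1 on trees and on edge-transitive graphs, where $w$ is uniform. A large loss therefore needs more than a bottleneck that Lewis weights fail to repair: the reweighting must itself weaken the graph.

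**Earlier work.** Jakobson and Rivin [JR00] studied weights maximizing the number of spanning trees and the associated equal-resistance condition. Weights with prescribed resistance bounds also appear in the work of Coppersmith, Doyle, Raghavan and Snir [CDRS93], and Cohen, Cousins, Lee and Yang [CCLY19] gave a fast approximation algorithm. Olesker-Taylor, Sauerwald and Sylvester [OSS24] study the robustness of expanders under weights that vary slowly between adjacent edges. Lewis weights can vanish, so they are not of this kind. The only general bound on the cut and gap losses that we know from earlier work is $n-1$, a direct consequence of (1.1).

### 1.1 Main Results

Our main result is that the answer changes twice as the degree grows.

**Theorem 1.1.** *Fix $\Delta\ge2$. Over connected simple graphs with at most $n$ vertices and maximum degree at most $\Delta$, the largest losses are as follows.*

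| Degree bound | Cut loss | Gap loss | Kirchhoff loss |
|---|---|---|---|
| $\Delta\le4$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $5\le\Delta\le7$ | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $\Delta\ge8$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(\sqrt n)$ |

*The last row also holds with no degree bound.*

The table combines the next three theorems with elementary bounds valid for all graphs (Claim 3.2). Let $L_G$ be the unweighted Laplacian. We always have $L_{\rm uni}\preceq L_G$, and for bounded degree the two agree up to a constant factor.

**Theorem 1.2 (Upper bounds for small degree).** *There is an absolute constant $C$ with the following properties.*

1. *If $G$ has maximum degree at most 4, then $L_G\preceq C L_w$.*
2. *If $G$ has maximum degree at most 7, then for all $f\in\mathbb R^V$ and $\delta>0$,*
$$\#\{uv\in E: |f(u)-f(v)|\ge\delta\}\le C\,\frac{f^TL_wf}{\delta^2}. \tag{1.2}$$
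*Consequently $|\partial S|\le C\,w(\partial S)$ for all $S$, and $L_G\preceq C(1+\ln m)L_w$.*

The logarithm comes from summing (1.2) over scales. It is necessary as soon as part 1 stops applying.

**Theorem 1.3 (Degree five).** *For every $J\ge1$ there is a graph of maximum degree 5, with $\log n=\Theta(J)$, whose gap loss and Kirchhoff loss are $\Omega(J)$.*

By part 2 of Theorem 1.2 and Cheeger's inequality, expanders of maximum degree at most 7 remain expanders after reweighting. One more edge per vertex is enough to destroy expansion.

**Theorem 1.4 (Degree eight).** *Let $N$ be a sufficiently large multiple of 3.*

1. *There is a graph of maximum degree 8 with $n=\Theta(N)$ and $\lambda_2(L_G)=\Omega(1)$ that has a bisection of total Lewis weight $O(1)$. In particular, $\lambda_2(L_w)=O(1/n)$.*
2. *There is a graph of maximum degree 8 with $n=\Theta(N^2)$ and Kirchhoff loss $\Omega(\sqrt n)$.*

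On the first graph, reweighting raises the mixing time of the lazy random walk from $O(\log n)$ to $\Omega(n)$. On the second, the logarithmic approximation ratio conjectured in [SW23] fails even against uniform weights.

Our last result gives a condition under which reweighting is safe in every degree.

**Theorem 1.5 (Vertex-transitive graphs).** *If $G$ is vertex-transitive, then $L_{\rm uni}\preceq 8L_w$.*

**Exact and approximate weights.** All our statements concern the exact weights (1.1). The damage can be limited by hedging: $(1-\epsilon)w+\epsilon g_{\rm uni}$ has edge resistances at most $1/(1-\epsilon)$ and losses at most $1/\epsilon$. We have not optimized the absolute constants.

## 2 Technical Overview

An edge $uv$ can lose its weight only if the rest of the network already keeps $u$ and $v$ within resistance about 1. Our upper bounds show that this requires many other edges at $u$ or $v$. The tool is an inequality limiting the current that an edge of effective resistance 1 can carry (Lemma 3.3).

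**The first threshold.** Send a unit current from $u$ to $v$. If each endpoint has only three other edges, the inequality shows that these edges use nearly the whole energy budget of 1. The current cannot travel further, so $u$ and $v$ are joined by a heavy path of length two.

With four other edges, the current can spread out through a 4-ary tree, travel a long way, and be collected by a second tree. An edge between the two roots then gets weight zero. We place such edges along a bundle of parallel paths, at $J$ different length scales. In the unweighted graph, each scale adds a constant to the conductance of the bundle.

**The second threshold.** If many edges lose their weight across one bottleneck, the distant part of the network should act as a single ground vertex. One endpoint of each such edge must then lie within resistance $1/2$ of the ground. By the same inequality, every edge at that endpoint carries at most

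$$\frac{2-\sqrt2}{4}\in\Big(\frac17,\frac16\Big)$$

of the current to the ground. So the endpoint needs seven other edges.

To make this rigorous, we add an actual ground vertex with weak connections, and use Foster's identity to show that few edges notice it. Conversely, seven edges suffice. With its natural weights, the $(7,3)$-biregular tree has resistance $27/55<1/2$ from a vertex of degree 7 to infinity.

**Organization of this paper.** §3 contains background and the current inequality. Theorems 1.2, 1.3, 1.4 and 1.5 are proved in §4, §5, §6 and §7, respectively.

## 3 Preliminaries

### 3.1 Notation and Effective Resistance

For vertices $x,y$, let $b_{xy}=\mathbf 1_x-\mathbf 1_y$. Orient the edges arbitrarily and put $\nabla_ef=b_e^Tf$. For weights $g\ge0$ with connected support, define

$$L_g=\sum_e g_eb_eb_e^T,\qquad \mathcal E_g(f)=f^TL_gf,\qquad R_{xy}(g)=b_{xy}^TL_g^+b_{xy}.$$

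Then $\mathcal K(g)=\sum_{x<y}R_{xy}(g)=n\operatorname{Tr}L_g^+$, so

$$1/\lambda_2(L_g)\le\operatorname{Tr}L_g^+\le n\max_{x,y}R_{xy}(g). \tag{3.1}$$

We use the following standard facts [LP16]. Effective resistance is a metric, and it does not increase when conductances are added (Rayleigh). It is the least energy $\sum_e i_e^2/g_e$ of a unit flow $i$ (Thomson). It satisfies $\sum_eg_eR_e(g)=n-1$ (Foster), and

$$(f(x)-f(y))^2\le R_{xy}(g)\,\mathcal E_g(f). \tag{3.2}$$

The inverse of a grounded Laplacian has nonnegative entries. Its column $u$ is the potential of the unit current from $u$ to the ground.

### 3.2 Lewis Weights of Graphs

The Lewis weights are unique, since $g\mapsto L_g$ is injective on simple graphs and $\log\det$ is strictly concave. In particular, they are invariant under automorphisms.

**Claim 3.1.**

1. *Every edge has $w_e\le1$, and every vertex has weighted degree at least 1.*
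2. *Both edges at a vertex of degree two have weight at least $1/2$.*
3. *If we add edges $xy$ with $R_{xy}(w)\le1$, they receive Lewis weight zero and the other weights do not change.*

*Proof.* For part 1, use $w_eR_e(w)\le1$, and apply (3.2) to the indicator of a vertex. For part 2, let the two weights be $a$ and $a'$. The weighted tree count has the form $(a+a')\tau_1+aa'\tau_2$, so uniqueness gives $a=a'$, and part 1 gives $a+a'\ge1$. For part 3, the extension by zero satisfies (1.1). ∎

**Claim 3.2.** *Every graph satisfies $L_{\rm uni}\preceq(n-1)L_w$ and has Kirchhoff loss at most $\sqrt{n-1}$.*

*Proof.* By (1.1) and (3.2), $b_eb_e^T\preceq L_w$ for every edge. Summing gives the first assertion.

The triangle inequality, and (3.2) applied to $\operatorname{dist}(x,\cdot)$, give
$$R_{xy}(w)\le\operatorname{dist}(x,y)\le\sqrt{(n-1)R_{xy}(g_{\rm uni})}.$$
Averaging over pairs gives $\bar R(w)\le\sqrt{(n-1)\bar R(g_{\rm uni})}$. Finally, $\bar R(g_{\rm uni})=\frac2{n-1}\operatorname{Tr}L_{\rm uni}^+\ge1$, because the nonzero eigenvalues of $L_{\rm uni}$ have mean 2. ∎

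### 3.3 A Bound on the Current Through an Edge

**Lemma 3.3.** *In a connected network, send the unit electrical current from $u$ to $o$, and let $s=R_{uo}$. Let $ux$ be an edge with $x\ne o$, conductance $c$ and effective resistance $r$. If the voltage drop along $ux$ is $y$ and the current is $i=cy$, then*

$$y(1-i)\le s(1-cr).$$

*Proof.* Ground the network at $o$. The inverse of the grounded Laplacian, restricted to $\{u,x\}$, is

$$\begin{pmatrix}s&s-y\\ s-y&r+s-2y\end{pmatrix},$$

which has determinant $sr-y^2>0$. The inverse of this matrix is the Schur complement of the grounded Laplacian onto $\{u,x\}$. Eliminating vertices only adds conductance, so its off-diagonal entry is at most $-c$. Hence $c(sr-y^2)\le s-y$, which rearranges to the claim. ∎

## 4 Upper Bounds for Small Degree (Proof of Theorem 1.2)

### 4.1 Degree at Most Four

**Lemma 4.1.** *Suppose the maximum degree is at most 4 and $w_{uv}\le\epsilon:=10^{-3}$. Then $u$ and $v$ have a common neighbor $x$ with $w_{ux},w_{xv}\ge1/5$.*

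*Proof.* Send the unit current from $u$ to $v$. Its energy and its total voltage drop both equal $R_{uv}(w)\le1$. So the edge $uv$ carries at most $\epsilon$.

Consider another edge $ux$ that carries current $i>0$, with voltage drop $y$. Its effective resistance is 1 by (1.1). Also $y<1$, since harmonicity at $x$ puts the potential of $x$ strictly above that of $v$. Lemma 3.3 gives $y(1-i)\le1-i/y$, that is,

$$(y-1)\big((1-i)y-i\big)\le0.$$

Therefore $y\ge i/(1-i)$, and the edge dissipates energy $iy\ge i^2/(1-i)$.

This function of $i$ is convex and increasing. The at most three edges at $u$ other than $uv$ carry at least $1-\epsilon$ in total, so they dissipate at least

$$\frac{(1-\epsilon)^2}{2+\epsilon}\ge\frac12-\frac54\epsilon.$$

The same holds at $v$. Hence the edges meeting neither $u$ nor $v$ dissipate at most $2.5\epsilon$. Their weights are at most 1, so any three of them together carry at most $\sqrt{7.5\epsilon}<0.09$.

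Some $x\ne v$ receives current at least $0.333$ from $u$. By conservation, $xv$ is an edge and carries at least $0.24$. Voltage drops are at most 1, so the weight of an edge is at least its current. ∎

For each edge $uv$ of weight at most $\epsilon$, the lemma gives

$$(\nabla_{uv}f)^2\le10\big(w_{ux}(\nabla_{ux}f)^2+w_{xv}(\nabla_{xv}f)^2\big).$$

An edge occurs on the right for at most six edges adjacent to it. The edges of weight above $\epsilon$ contribute at most $1000\,\mathcal E_w(f)$ to $f^TL_Gf$. Thus $L_G\preceq1060L_w$, which proves part 1.

### 4.2 Degree at Most Seven

Let $F$ be a nonempty matching, let $T$ be its set of endpoints, and put $\theta=10^{-3}$. Join every vertex of $T$ to a new ground vertex by conductance $\theta$. The inverse of the grounded Laplacian is

$$\Sigma=(L_w+\theta I_T)^{-1},$$

where $I_T$ is the diagonal indicator matrix of $T$. For $e=uv\in F$, write $t_e=\Sigma_{uv}$.

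**Lemma 4.2.** *If the maximum degree is at most 7, then $\sum_{e\in F}t_e\ge|F|/1100$.*

*Proof.* Let $r_a=b_a^T\Sigma b_a$ be the effective resistance of an edge $a\in E$ in the new network. By Rayleigh's principle, $r_a\le1$. In particular,

$$\Sigma_{uu}+\Sigma_{vv}\le1+2t_e\qquad(e=uv\in F). \tag{4.1}$$

Define the *deficit* of a vertex by $\eta_u=\sum_{a\ni u}w_a(1-r_a)$. We have $\sum_aw_a=n-1$ and
$$\sum_aw_ar_a=\operatorname{Tr}(L_w\Sigma)=n-\theta\sum_{u\in T}\Sigma_{uu}.$$
Together with (4.1), this gives

$$\sum_{u\in V}\eta_u\le2\theta\sum_{e\in F}(1+2t_e). \tag{4.2}$$

We claim that if $t_e\le10^{-3}$, then an endpoint of $e=uv$ has deficit at least $1/40$. By (4.1), we may name the endpoints so that $s:=\Sigma_{uu}\le0.501$.

Send the unit current from $u$ to the ground. The ground edge at $u$ carries $\theta s$. The edge $e$ carries at most $w_es$. Conservation at $v$, whose total conductance is at most 8, gives $w_es\le8t_e$. So one of the at most six remaining edges at $u$, say $a$, carries

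$$i\ge\frac{1-\theta s-8t_e}{6}\ge0.165.$$

Also $i\le w_as\le0.501$. Multiplying the inequality of Lemma 3.3 by $w_a$ gives

$$0.165\cdot0.835\le i(1-i)\le s\big(w_a(1-w_a)+w_a^2(1-r_a)\big)\le0.501\Big(\frac14+\eta_u\Big).$$

Hence $\eta_u\ge1/40$, as claimed.

Every $e=uv\in F$ therefore satisfies $1\le1000t_e+40(\eta_u+\eta_v)$. Summing over the matching and using (4.2),

$$|F|\le1000\sum_{e\in F}t_e+0.08\Big(|F|+2\sum_{e\in F}t_e\Big).$$

The lemma follows. ∎

*Proof of Theorem 1.2, part 2.* We have $\theta\Sigma\mathbf 1_T=\mathbf 1$. Hence, for every $f$,

$$\begin{aligned}
\mathcal E_w(f)&\ge\min_\phi\Big\{\mathcal E_w(\phi)+\theta\sum_{u\in T}(\phi(u)-f(u))^2\Big\}\\
&=\theta f^TI_Tf-\theta^2f^TI_T\Sigma I_Tf\\
&=\theta^2\sum_{\{u,v\}\subseteq T}\Sigma_{uv}(f(u)-f(v))^2\ \ge\ \theta^2\sum_{e\in F}t_e(\nabla_ef)^2.
\end{aligned}$$

Among the edges with $|\nabla_ef|\ge\delta$, greedily choose a matching $F$ containing at least $1/13$ of them. Lemma 4.2 now gives (1.2), with $C=13\cdot1100/\theta^2$.

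Taking $f=\mathbf 1_S$ gives the bound on cuts. For general $f$, inequality (1.2) says that the $j$th largest value of $(\nabla_ef)^2$ is at most $C\mathcal E_w(f)/j$. Summing over $j\le m$ completes the proof. ∎

## 5 A Logarithmic Loss at Degree Five (Proof of Theorem 1.3)

### 5.1 The Construction

Set

$$M=4^7,\qquad k_l=7l+3,\qquad S=4^{k_J},\qquad p=M^{J+1},\qquad \ell=JSp.$$

Note that $4^{k_l}=64M^l$. Take $S$ disjoint paths, called *strands*, each with vertices at positions $0,\dots,\ell$. Index the strands by the words of length $k_J$ over four letters. A *$k$-block* consists of the $4^k$ strands that agree in all but the last $k$ letters.

For $1\le l\le J$, a *span of level $l$* is an interval $[a,a+M^l]\subseteq[0,\ell]$ with $a\equiv M^{l+1}/2\pmod{M^{l+1}}$. For each such span and each $k_l$-block, do the following.

1. At each end of the span, build a complete 4-ary tree of height $k_l$. Its leaves are the vertices of the block at that position, and its subtrees correspond to the sub-blocks.
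2. Subdivide once every tree edge of depth greater than 7. Edges at the root have depth 1.

The two trees and the strand segments between them form a *gate* of level $l$. Trees of lower levels attached to these segments are not part of the gate.

Let $B$ be the resulting graph. It is connected, since a tree of level $J$ meets every strand. Obtain $G$ from $B$ by adding, for every gate, a *shortcut* edge between its two roots.

The ends of level-$l$ spans are divisible by $M^l$ but not by $M^{l+1}$. So different span ends are at least $M$ apart. Strand vertices therefore have degree at most 3, and $G$ has maximum degree 5. Each span end adds at most $2S$ vertices, so $n=\Theta(S\ell)$ and $\log n=\Theta(J)$.

### 5.2 The Shortcuts Receive No Weight

**Lemma 5.1.** *Under the Lewis weights $w$ of $B$, the two roots of every gate are at effective resistance less than 1.*

*Proof.* Fix a gate $D$ of level $l$. Automorphisms of the 4-ary tree of words act on $B$. So the weight of a tree edge of $D$ depends only on its side and its distance from the root, and the weight of a strand edge depends only on its position. By Claim 3.1(2), strand edges and halves of subdivided edges have weight at least $1/2$.

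**Step 1: the gate is nearly isolated.** Let $e$ be a tree edge of $D$ of depth at most 7. Let $C(e)$ be the effective conductance between its ends in $D-e$. We claim that

$$w_e+C(e)\ge0.98. \tag{5.1}$$

Choose $\phi:V(D)\to[0,1]$ with values 0 and 1 at the ends of $e$, and with energy $C(e)$ in $D-e$. Average it over the automorphisms that fix the nodes of depth at most 7. We may thus assume that, at each position, $\phi$ is constant on every $(k_l-7)$-block.

Extend $\phi$ to $B$ as follows. Along each strand of $D$, let it decrease linearly to zero over $(M/2-1)M^l$ steps on both sides of the span. Set it to zero on all other strand vertices.

Every tree outside $D$ now has the same value on all its leaves. For a tree of lower level, this holds because its leaves lie in one $(k_l-7)$-block. For a tree of level at least $l$, all leaves have value zero, by the placement of the spans. Extend $\phi$ as a constant on each such tree.

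Since weights are at most 1, the extension adds energy at most

$$\frac{2\cdot4^{k_l}}{(M/2-1)M^l}=\frac{128}{8191}<0.02.$$

By (1.1) and (3.2), $\mathcal E_w(\phi)\ge1$. This proves (5.1).

Every path in $D-e$ between the ends of $e$ crosses three disjoint edge sets: the four edges below $e$, the four edges below its mirror image in the other tree, and that mirror image itself. The Nash-Williams inequality [LP16] gives $1/C(e)\ge\frac14+\frac14+1$. So (5.1) implies $w_e>0$ and

$$1/w_e<3.2. \tag{5.2}$$

**Step 2: a recursion down the trees.** A *branch of depth $i$* consists of a depth-$i$ edge, its mirror image, and the part of $D$ between them. Let $\beta_i$ be the resistance between its two ends. For $i\le7$, let $a_i,a_i'$ be the reciprocal weights of the two edges. Then

$$\beta_i=a_i+a_i'+\beta_{i+1}/4. \tag{5.3}$$

The resistance between the roots in $D$ is $\beta_1/4$. By Rayleigh's principle, it suffices to show that $\beta_1<4$.

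Put $\Lambda_1=4\beta_1/3$, and $\Lambda_i=\beta_i$ for $i\ge2$. Let $e$ have depth $i\le7$ and reciprocal weight $a$. Then $1/C(e)\ge\Lambda_i-a$. Indeed, the current must traverse the rest of the branch, and for $i=1$ it must then return through the other three branches. Thus (5.1) gives

$$\frac1a+\frac1{\Lambda_i-a}\ge0.98\qquad\text{for }a\in\{a_i,a_i'\}. \tag{5.4}$$

Suppose that $\beta_1\ge4$, so that $\Lambda_1\ge16/3$. The convex function $1/a+1/(16/3-a)$ is below $0.98$ at $a=1.4$ and at $a=3.2$. By (5.2) and (5.4), we get $a_1,a_1'<1.4$. Then (5.3) gives $\beta_2\ge4.8$.

Likewise, $1/a+1/(4.8-a)$ is below $0.98$ at $a=1.5$ and at $a=3.2$. So if $2\le i\le7$ and $\beta_i\ge4.8$, then $a_i,a_i'<1.5$, and
$$\beta_{i+1}-4\ge4(\beta_i-4).$$
By induction, $\beta_8\ge4+0.8\cdot4^6>3280$.

On the other hand, a subdivided edge has resistance at most 4, and a strand edge has resistance at most 2. Hence

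$$\beta_8\le2\sum_{j\ge0}4\cdot4^{-j}+\frac{2M^l}{4^{k_l-8}}=\frac{32}3+2048,$$

a contradiction. ∎

By Claim 3.1(3), all shortcuts have Lewis weight zero in $G$. Let $f$ assign to each vertex its position, where a tree has the position of its leaves. Then $\mathcal E_w(f)\le S\ell$, while $\sum_x(f(x)-\bar f)^2\ge S\ell^3/12$. Therefore

$$\operatorname{Tr}L_w^+\ge1/\lambda_2(L_w)\ge\ell^2/12. \tag{5.5}$$

### 5.3 The Unweighted Graph

**Lemma 5.2.** *With unit weights, all effective resistances in $G$ are $O(p)$.*

*Proof.* A *section* is the uniform distribution on the $S$ strand vertices at a position divisible by $p$. We build a unit flow between two consecutive sections.

For each span between them, send total current $M/J$ from its left end to its right end through its trees and shortcuts, evenly over all strands. Let $Z(x)$ be the number of spans containing the step $[x,x+1]$. On that step, send total current $1-(M/J)Z(x)$ evenly along the strands. This current may be negative. Flow is conserved at all intermediate vertices.

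The step lies in a span of level $l$ exactly when the base-$M$ digit of $x$ in place $l$ equals $M/2$. So for a uniformly random step between the two sections, $Z$ is binomial with parameters $J$ and $1/M$. Hence $\mathbb E(1-MZ/J)^2\le M/J$, and the energy on the strands is at most $Mp/(JS)$.

A unit current spread evenly through the two trees and the shortcut of one gate has energy at most $1+4\sum_{i\ge1}4^{-i}<3$. A span of level $l$ has $S/4^{k_l}$ gates, so it contributes at most $3(M/J)^24^{k_l}/S$. There are $p/M^{l+1}$ such spans between the sections. All levels together therefore contribute at most $192Mp/(JS)$.

There are $JS$ pairs of consecutive sections, and their flows use disjoint edges. So any two sections are joined by a unit flow of energy $O(p)$.

Finally, any vertex is within distance $O(p)$ of all vertices of some section, by way of a level-$J$ tree. Averaging these paths gives a flow of energy $O(p)$ from the vertex to that section. Adding three flows proves the lemma. ∎

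By (3.1),

$$1/\lambda_2(L_G)\le\operatorname{Tr}L_G^+=O(np)=O(\ell^2/J).$$

Comparing with (5.5) proves Theorem 1.3. ∎

## 6 Destroying Expansion at Degree Eight (Proof of Theorem 1.4)

We bound Lewis weights by comparing them with a trial weighting $g$. Let $\rho_1,\dots,\rho_{n-1}$ be the nonzero eigenvalues of $L_g^{1/2}L_w^+L_g^{1/2}$. Then

$$\sum_j\rho_j=\sum_eg_eR_e(w)\le\sum_eg_e,\qquad \sum_j\rho_j^{-1}=\sum_ew_eR_e(g).$$

Adding these and using $\sum_ew_e=n-1$, we obtain

$$\sum_j\frac{(\rho_j-1)^2}{\rho_j}+\sum_ew_e\big(1-R_e(g)\big)\le\sum_eg_e-(n-1). \tag{6.1}$$

### 6.1 The Building Block

Consider a uniformly random simple bipartite graph with $N$ vertices of degree 7, called *hubs*, and $7N/3$ vertices of degree 3. It has $h=10N/3$ vertices.

By the theorem of Brito, Dumitriu and Harris [BDH22], with probability $1-o(1)$ its second adjacency eigenvalue is at most $\sqrt6+\sqrt2+o(1)$. This is bounded away from the first eigenvalue $\sqrt{21}$. A first-moment count in the configuration model also shows that the expected number of cycles of each fixed length is bounded.

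We may therefore fix such graphs $H=H_N$ with two properties: $\lambda_2(L_H)=\Omega(1)$, and for each fixed radius, the balls around all but $o(N)$ vertices are trees.

**Lemma 6.1.** *Let $Y$ be the pseudoinverse of the Lewis-weighted Laplacian of $H$. Then $\|Y\|=O(1)$, and all but $o(N)$ hubs $u$ satisfy $Y_{uu}\le0.495$.*

*Proof.* The graph $H$ has maximum degree 7, so its cuts keep a constant fraction of their weight by Theorem 1.2. Its weighted degrees lie in $[1,7]$. Cheeger's inequality gives $\|Y\|=O(1)$.

Let $g\equiv10/21$, which has total weight $h$, and put $\bar Y=L_g^+$. Give the infinite $(7,3)$-biregular tree the same edge weight. The spectrum of its Laplacian and the nonzero spectrum of $L_g$ lie in a fixed compact interval of positive reals.

Approximate $1/x$ uniformly on this interval by a polynomial. The entries of a polynomial in the Laplacian depend only on a bounded neighborhood, and the zero eigenvalue contributes $O(1/N)$ to each entry. It follows that the entries of $\bar Y$ on vertices and edges converge, in mean absolute difference, to those of the Green function of the tree.

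Starting from a hub, the layers of the tree have $7,14,84,168,\dots$ edges. The diagonal Green function at a hub, which is its resistance to infinity, is therefore

$$\frac{21}{10}\Big(\frac17+\frac1{14}\Big)\sum_{j\ge0}12^{-j}=\frac{27}{55}<0.491.$$

The tree is edge-transitive, so the limiting edge resistance is a single number. Foster's identity on $H$ shows that this number is 1. Thus

$$\sum_{u\text{ hub}}\Big|\bar Y_{uu}-\frac{27}{55}\Big|=o(N),\qquad\sum_e|R_e(g)-1|=o(N).$$

Apply (6.1) to $H$. Since $0\le w_e\le1$, it gives $\sum_j(\rho_j-1)^2/\rho_j=o(N)$. As $\sum_j\rho_j\le h$, Cauchy–Schwarz gives $\sum_j|\rho_j-1|=o(N)$. Writing $\|\cdot\|_*$ for the nuclear norm, we conclude that

$$\sum_u|Y_{uu}-\bar Y_{uu}|\le\|Y-\bar Y\|_*\le\|\bar Y\|\sum_j|\rho_j-1|=o(N).$$

This proves the second assertion. ∎

### 6.2 Joining the Blocks

Choose disjoint sets $A,A'$ of $N/3$ hubs each, all satisfying $Y_{uu}\le0.495$. For $q\ge2$, let $G_q$ consist of $q$ copies of $H$, with a perfect matching from $A'$ in each copy to $A$ in the next. This graph has maximum degree 8 and $n=qh$ vertices.

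**Lemma 6.2.** *For large $N$, the total Lewis weight $W$ of the matching edges of $G_q$ is $O(q)$.*

*Proof.* Let $g$ equal the Lewis weights of $H$ inside every copy, and $750/N$ on every matching edge. Each matching has total weight 250, so

$$\sum_eg_e-(n-1)=249(q-1).$$

Edges inside a copy have $R_e(g)\le1$, by Rayleigh's principle.

For a matching edge $uv$, route a unit flow from $u$ to the uniform distribution on $A'$, then evenly across the matching, and then from the uniform distribution on $A$ to $v$. By Lemma 6.1, the first and last parts can each be routed inside their copy with energy at most

$$\big(\sqrt{0.495}+O(N^{-1/2})\big)^2\le0.496.$$

The middle part has energy $1/250$. The three parts use disjoint edges, so $R_{uv}(g)\le0.996$. Now (6.1) gives $0.004\,W\le249(q-1)$. ∎

Let $f$ assign to each vertex the index of its copy. Then $\mathcal E_w(f)=W$ and $\sum_x(f(x)-\bar f)^2=n(q^2-1)/12$. Hence

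$$\lambda_2(L_w)=O\big(1/(nq)\big). \tag{6.2}$$

*Proof of part 1.* Take $q=2$. The matching is a bisection of Lewis weight $O(1)$, so it remains to check that $G_2$ is an expander.

Let $f$ have unweighted energy $\mathcal E$, and means $\mu_1,\mu_2$ on the two copies. Since $\lambda_2(L_H)=\Omega(1)$, its squared deviations from these means sum to $O(\mathcal E)$. Summing over the $N/3$ matching edges then gives $N(\mu_1-\mu_2)^2=O(\mathcal E)$. So $\sum_x(f(x)-\bar f)^2=O(\mathcal E)$, as required. ∎

*Proof of part 2.* Take $q=N$, and consider unit weights. A unit flow between a vertex and the uniform distribution on $A$ or $A'$ in its copy costs energy $O(1)$. A unit flow between these two distributions costs $O(1/N)$, and so does an even flow across a matching.

All effective resistances are therefore $O(1+q/N)=O(1)$, and (3.1) gives $\operatorname{Tr}L_{G_q}^+=O(n)$. By (6.2), $\operatorname{Tr}L_w^+=\Omega(nq)$. Since $q=\Theta(\sqrt n)$, the Kirchhoff loss is $\Omega(\sqrt n)$. ∎

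*Proof of Theorem 1.1.* The upper bounds are Theorem 1.2 and Claim 3.2. Paths have all three losses equal to 1. For the other lower bounds, take the largest graph with at most $n$ vertices from the relevant family in Theorem 1.3 or Theorem 1.4. ∎

## 7 Vertex-Transitive Graphs (Proof of Theorem 1.5)

Let $G$ be vertex-transitive of degree $d$. By symmetry, every vertex has weighted degree $D=2(n-1)/n$. So $P=I-L_w/D$ is a symmetric stochastic matrix with zero diagonal. We show that the ends of a light edge have similar rows in $P$.

On $\mathbf 1^\perp$ we have

$$(I-P)^+=I+P+P(I-P)^+P\qquad\text{and}\qquad (I-P)^+\succeq\tfrac12I.$$

The first identity is a standard tool for estimating resistances; see [LRH14]. For an edge $e=uv$, these relations and (1.1) give

$$2\ge DR_e(w)=b_e^T(I-P)^+b_e\ge2-2P_{uv}+\tfrac12\|Pb_e\|^2.$$

Let $t_e$ be the total variation distance between rows $u$ and $v$ of $P$. The positive and negative parts of $Pb_e$ each have mass $t_e$ and at most $d$ nonzero entries. So $\|Pb_e\|^2\ge2t_e^2/d$, and therefore

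$$t_e^2/d\le2P_{uv}. \tag{7.1}$$

Fix $f$, and put

$$U=\frac1d\sum_e(\nabla_ef)^2,\qquad Q=f^T(I-P)f,\qquad Q_u=\sum_xP_{ux}(f(u)-f(x))^2.$$

Then $\sum_uQ_u=2Q$. Since $1-t_e=\sum_x\min(P_{ux},P_{vx})$, passing through common neighbors gives

$$(1-t_e)(\nabla_ef)^2\le2(Q_u+Q_v).$$

Sum this over the edges, and apply Cauchy–Schwarz together with (7.1):

$$U\le4Q+\frac1d\sum_et_e(\nabla_ef)^2\le4Q+\sqrt{2QU}.$$

Hence $U\le8Q$. Since $f^TL_{\rm uni}f=DU$ and $f^TL_wf=DQ$, the theorem follows. ∎
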